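# The Exact Range of Confidence Levels for Second Order Efficient Nonparametric Fixed-Width Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fixed-width confidence intervals for a mean are studied when the half-width $d$ and the error level $\alpha$ may both tend to $0$. Chang and Steland showed that, under eight moments, a two-stage procedure exceeds the oracle sample size by a bounded amount on average and has miscoverage $\alpha+o(1)$. For $\alpha\to0$ this says only that the miscoverage vanishes. We construct a two-stage procedure with miscoverage $\alpha(1+o(1))$ and an average excess of at most $1+o(1)$ observations. It needs $p>2$ moments and $\log(1/\alpha)=o(d^{\,2-\min(p,4)})$. No two-stage procedure works in a larger range. For $2<p<4$ a third stage gains exactly the boundary $\log(1/\alpha)=O(d^{\,2-p})$, and fully sequential sampling gains nothing more. Outside the range we determine the order of the necessary oversampling, up to an arbitrarily slowly growing factor. Projections of high-dimensional data and general estimators are treated as applications.

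*Keywords:* Fixed-width interval, heavy tails, moderate deviations, second order efficiency, sequential analysis, two-stage sampling

## 1 Introduction

This paper determines how small the error level $\alpha$ of a fixed-width interval can be if the interval is to keep its level at the classical cost. That cost is the oracle sample size $N^*=\sigma^2z^2/d^2$, where $\sigma^2$ is the unknown variance, $d$ is the half-width and $z=\Phi^{-1}(1-\alpha/2)$.

Two-stage sampling for this problem goes back to Stein (1945). Efficient sequential, two-stage and three-stage rules for fixed $\alpha$ and $d\to0$ are due to Chow and Robbins (1965), Mukhopadhyay (1980) and Hall (1981). Chang and Steland (2019, Theorems 2.1–2.4) treat a nonparametric two-stage rule both for $d\to0$ and for $\alpha\to0$. They obtain consistency, first order efficiency, miscoverage $\alpha+o(1)$ and, under eight moments, second order efficiency, meaning $E\hat N=N^*+O(1)$. When $\alpha\to0$, however, an additive error $o(1)$ can be far larger than $\alpha$. This does happen for their procedure (Remark 2.1).

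Our first contribution replaces the additive error by a relative one. We keep the second-stage sample size rule, enlarge the pilot sample, and center the interval at a particular M-estimator. A finite-sample bound, valid for every law with finite variance, then controls the ratio of the miscoverage to $\alpha$. Under $p>2$ moments the ratio tends to $1$ as long as $\log(1/\alpha)=o(d^{2-q})$, where $q=\min(p,4)$. Second order efficiency needs only two moments.

Our second contribution is the converse. For every $p\ge2$ we give necessary and sufficient conditions on $(d,\alpha)$ for the existence of a second order efficient procedure that keeps its level. We do so for two stages, for three stages and for arbitrary stopping rules. For fixed $d$ and $\alpha\to0$, no procedure that keeps its level is even first order efficient on the normal family.

The closest results on relative errors that we know concern a fixed sample size $n$. In terms of $n=N^*$, our range is $\log(1/\alpha)=o(n^{1-2/q})$, which is $o(n^{1/2})$ under four moments. For self-normalized sums, which give intervals of random width, Jing, Shao and Wang (2003) reach the same exponent for $p\le3$, and their range ends at $o(n^{1/3})$. The refinement of Gao, Shao and Shi (2022) contains a skewness factor. For the trimmed mean, Oliveira, Orenstein and Rico (2025) obtain the width $z\sigma/\sqrt n$ in the range $o(n^{(p-2)/(7p-8)})$. The results of Cai, Li and Xu (2026) on Catoni-type estimators do not go beyond $n^{1/3}$.

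A second line of work bounds the miscoverage with some slack in the width or the sample size. The slack is a factor $1+o(1)$ in Catoni (2012) and Lee and Valiant (2020). It is a constant factor in Hickernell et al. (2013) and Hammouda, Minsker and Ndaoud (2026). Bounds of this kind do not give a bounded excess.

Our estimator is of Catoni's type, with a different influence function. Its cubic term plays the role of Johnson's (1978) skewness correction, and the analysis uses exponential tilting as in Bahadur and Ranga Rao (1960). The lower bounds combine Baire's theorem with two known devices. One is averaging over a prior, as in Wolfowitz (1950) and Woodroofe (1986). The other is rare contamination, as in Bahadur and Savage (1956) and Devroye et al. (2016). Ermakov (2012) gives sharp moderate deviation lower bounds for parametric models with fixed sample size.

Section 2 presents the procedure and its properties. Section 3 characterizes the attainable levels. Section 4 contains the applications. The sharp results concern means, and for general estimators we prove only a first order statement.

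## 2 A calibrated two-stage fixed-width confidence interval

Let $Y_1,Y_2,\dots$ be i.i.d. with law $F$, mean $\mu$ and variance $\sigma^2\in(0,\infty)$. For $p\ge2$ let $\mathcal P_p$ be the class of such laws with a finite $p$th absolute moment. We fix $\bar\alpha<1$ and always assume $\alpha\le\bar\alpha$. Then $z$ is bounded away from $0$, $z^2\asymp\log(1/\alpha)$ and $\alpha\asymp z^{-1}e^{-z^2/2}$. Put
$$\psi(y)=\arctan\big(y+\tfrac23y^3\big).$$
This function is odd, bounded and strictly increasing, and $\psi(y)=y+y^3/3+O(|y|^5)$.

**Preparations:** Choose $d$, $\alpha$ and a pilot size $N_0\ge2$.

**Stage I:** Compute the unbiased sample variance $S^2$ of $Y_1,\dots,Y_{N_0}$ and
$$\hat N=\max\big\{N_0,\ \lfloor z^2S^2/d^2\rfloor+1\big\}.$$

**Stage II:** Complete the sample to size $\hat N$ and let $\hat\mu$ be the unique solution of
$$\sum_{i=1}^{\hat N}\psi\Big(\frac{z^2}{\hat Nd}\,(Y_i-\hat\mu)\Big)=0 .$$

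**Solution:** Report $[\hat\mu-d,\hat\mu+d]$.

### 2.1 Fixed-width interval in finite samples

The shape of $F$ enters only through
$$\omega(t)=E\big[X^2\min(1,tX^2)\big],\qquad X=(Y_1-\mu)/\sigma .$$
For $F\in\mathcal P_p$ we have, using dominated convergence for the second statement,
$$\omega(t)\le t^{(p-2)/2}E|X|^p\quad(2\le p\le4),\qquad \omega(t)=o(t^{(p-2)/2})\ \text{ as } t\to0\quad(2\le p<4).\tag{2.1}$$

**Theorem 2.1.** *There are constants $c_0,C>0$, depending only on $\bar\alpha$, with the following properties. Let $F\in\mathcal P_2$ and $2\le N_0\le N^*/4$. Put $w=\omega(z^2/N_0)$ and $\eta=z^2w$.*

*(i) For every $t>0$ with $\omega(t)\le1/32$,*
$$0\le E\hat N-N^*\le1+N_0e^{-tN_0/6}.$$

*(ii) If $w\le c_0$, then $E|\hat N/N^*-1|\le C\sqrt w$.*

*(iii) If $w\le c_0$, then*
$$\Big|\frac{P(\hat\mu>\mu+d)}{\alpha/2}-1\Big|\le C\sqrt\eta\,e^{C\eta},$$
*and the same bound holds for $P(\hat\mu<\mu-d)$.*

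### 2.2 Fixed-width interval under joint asymptotics

All limits below are taken along an arbitrary sequence $(d_k,\alpha_k)$ with $d_k$ bounded and $z_k/d_k\to\infty$. This includes both regimes of Chang and Steland. We suppress the index $k$ and write $e_F=P_F(|\hat\mu-\mu|>d)$.

**Theorem 2.2.** *(i) Let $p>2$, $q=\min(p,4)$ and $\log(1/\alpha)=o(d^{2-q})$. Take $N_0=\lceil z^{2(q-1)/(q-2)}/d\rceil$. Then every $F\in\mathcal P_p$ satisfies $e_F/\alpha\to1$ and*
$$E|\hat N/N^*-1|\to0,\qquad 0\le E\hat N-N^*\le1+o(1).\tag{2.2}$$

*(ii) Let $d\to0$, with no restriction on how fast $\alpha$ decreases, and take $N_0=\lceil z^2/d\rceil$. Then every $F\in\mathcal P_2$ satisfies (2.2) and $e_F\le\alpha^{1-o(1)}$. If $\alpha$ is bounded away from $0$, then $e_F/\alpha\to1$.*

Under four moments the pilot size in (i) is $\lceil z^3/d\rceil$.

**Remark 2.1.** Consider the procedure of Chang and Steland with the sample mean and a pilot size of order $z/d$. Let $F\in\mathcal P_p$ be symmetric with $P(|Y_1|>y)=y^{-p-1}$ for $y\ge1$. With probability tending to one, $N^*/2\le\hat N-N_0\le\hat N\le2N^*$. Given such a pilot sample, symmetry and Lévy's inequality bound the miscoverage from below by $\frac14P(\max_{N_0<i\le\hat N}|Y_i|>2N^*d)$. Hence $e_F\ge c\,d^{p-1}z^{-2p}$.

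Consequently $e_F/\alpha\to\infty$ if $d$ is fixed and $\alpha\to0$, and also if $d\to0$ and $\alpha\le d^p$. That procedure is therefore confined to levels that are polynomially small in $d$, whereas Theorem 2.2 allows exponentially small ones.

### 2.3 Proofs

By equivariance, with $d$ rescaled along with the data, we may take $\mu=0$ and $\sigma=1$. Write $m=N_0$, $N=\hat N$ and $n=N^*=z^2/d^2$. Constants, including those in $O(\cdot)$, depend only on $\bar\alpha$. The function $\omega$ is nondecreasing, and $\omega(at)\le a\omega(t)$ for $a\ge1$.

**Lemma 2.1.** *Let the pilot sample be drawn from a law $Q$ with variance $v$ and $dQ/dF\le A$. Put $j=\lfloor m/2\rfloor\ge m/3$. Then for $\lambda>0$,*
$$E_Qe^{\lambda(v-S^2)}\le\exp\{8A\lambda\,\omega(\lambda/j)\}.$$

*Proof.* The statistic $S^2$ is an average, over permutations, of means of $j$ independent copies of $H=(Y_1-Y_2)^2/2$ (Hoeffding, 1963). By convexity, $E_Qe^{-\lambda S^2}\le(E_Qe^{-tH})^j$ with $t=\lambda/j$. Now use $e^{-x}\le1-x+x\min(1,x)$ for $x\ge0$. Since $H\le2\max(Y_1^2,Y_2^2)$, we have $E_Q[H\min(1,tH)]\le8A\omega(t)$. Thus $E_Qe^{-tH}\le\exp\{-tv+8At\omega(t)\}$. ∎

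*Proof of Theorem 2.1.* We have $nS^2\le N\le nS^2+1+m\mathbf 1(S^2\le1/4)$. Lemma 2.1 with $Q=F$ and $\lambda=jt$ gives $P(S^2\le1/4)\le e^{-jt/2}$. This proves (i).

From now on $w\le c_0$, where $c_0$ is sufficiently small. Jensen's inequality gives $\omega(t)\ge E[tY_1^4/(1+tY_1^2)]\ge t/(1+t)$, and we have $4d^2\le z^2/m$. With $Z=Y_1-d$ it follows that
$$d^2\le w,\qquad E[Z^2\min(1,d^2Z^2)]\le Cw,\qquad E[Z^2\min(1,d|Z|)]\le C\sqrt w.\tag{2.3}$$
The last bound follows from the second by the Cauchy–Schwarz inequality.

Let $\chi(y)=e^y-1-y\ge0$. Since $S^2$ is unbiased, Lemma 2.1 with $\lambda=1$ gives $E\chi(1-S^2)\le Cw$. Now (ii) follows from $|y|\le C(\chi(y)+\chi(y)^{1/2})$ and $|N/n-1|\le|S^2-1|+1/n$.

For (iii) it suffices to treat the upper tail, because $\psi$ is odd. We write $\varepsilon$ for any quantity of the form $C\sqrt\eta\,e^{C\eta}$.

*Step 1: a family of tilted laws.* For $0\le u\le2$ define
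$$\xi_i(u)=\psi(ud(Y_i-d)),\qquad M(u)=Ee^{\xi_1(u)},\qquad b(u)=E[Z^2e^{\xi_1(u)}],\qquad g(u)=ub(u)-1 .$$
Under $P_u$ let the observations be i.i.d. with $F$-density $e^{\xi_1(u)}/M(u)\le e^\pi$, and let $v(u)$ be their variance. Note that $P_0=P$.

The coefficient $1/3$ in the expansion of $\psi$ was chosen so that, for all real $y$,
$$e^{\psi(y)}=1+y+\tfrac12y^2e^{\psi(y)}+O(\min(y^2,y^4)).$$
By (2.3) this gives $M(u)=1-ud^2+\frac12u^2d^2b(u)+O(u^2d^2w)$. Hence
$$M(u)^{n/u}=\exp\{-z^2/2+z^2g(u)/2+O(\eta)\},\qquad0<u\le2.\tag{2.4}$$

Since $|e^{\psi(y)}-1|\le C\min(1,|y|)$, we have $b(u)=1+O(\sqrt w)$ and $E_uZ=O(d)$. Therefore $v(u)=b(u)+O(d^2)$, and both $b$ and $v$ lie in $[3/4,5/4]$.

Let $I=[1/2,2]$. From $|\psi'(y)|\le C/(1+|y|)$ we get $|\xi_1'(u)|\le Cd|Z|$ on $[0,2]$ and $|\xi_1'(u)|\le C$ on $I$. So $b'=O(\sqrt w)$ on $I$ by (2.3). Consequently $1/2\le g'\le2$ on $I$, and $g$ has a zero $u_0=1+O(\sqrt w)$.

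The functions $\psi e^\psi-y-y^2$, $\psi^2e^\psi-y^2$ and $|\psi|^3$ are all $O(\min(y^2,|y|^3))$. Thus, for $u\in I$,
$$E_u\xi_1(u)=O\big(d^2(|u-u_0|+\sqrt w)\big),\quad E_u\xi_1(u)^2=u^2d^2(1+O(\sqrt w)),\quad E_u|\xi_1(u)|^3\le Cd^2\sqrt w.\tag{2.5}$$

Put $T(u)=\sum_{i\le m}\xi_i(u)$. The likelihood ratio of the pilot sample is $L(u)=e^{T(u)}M(u)^{-m}$. Its score $L'/L=T'-E_uT'$ is a centered i.i.d. sum under $P_u$. We also have $E_u\xi_1'(u)=O(d^2)$, because $\psi'e^\psi=1+O(|y|)$. Write $\|\cdot\|_{r,u}$ for the norm of $L^r(P_u)$. The bounds on $\xi_1'$ and $md^2\le z^2/4$ give
$$\|L'/L\|_{2,u}\le Cz\ \text{ on }[0,2],\qquad \|L'/L\|_{4,u}\le Cz\ \text{ and }\ \|T'\|_{4,u}\le Cz^2\ \text{ on }I.\tag{2.6}$$
Finally, Lemma 2.1 and unbiasedness of $S^2$ show that $W_u=4z^2(v(u)-S^2)$ satisfies
$$E_u\chi(W_u)\le C\eta e^{C\eta},\qquad0\le u\le2.\tag{2.7}$$

Now let $U=n/N$, a function of the pilot sample. We have $\hat\mu>d$ if and only if $\sum_{i\le N}\xi_i(U)>0$. Put $\ell(x)=e^{-x}\mathbf 1(x>0)$. On $\{U\le2\}$, changing the law of the second-stage observations to $P_U$ gives
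$$P(\hat\mu>d\mid Y_1,\dots,Y_m)=L(U)\,M(U)^N\,R.\tag{2.8}$$
Here $R\in[0,1]$ is the mean of $\ell\big(T(U)+\sum_{m<i\le N}\xi_i(U)\big)$ when the pilot sample is held fixed and the other observations follow $P_U$.

*Step 2: the event $U\notin I$.* If $U>2$ then $S^2<1/2$, and if $U<1/2$ then $S^2>3/2$. By (2.7) and Markov's inequality,
$$P_u(U\notin I)\le C\eta e^{C\eta}\quad(0\le u\le2),\qquad P(U>2)\le C\eta e^{C\eta}e^{-2z^2}\le\varepsilon\alpha.\tag{2.9}$$
On $\{U<1/2\}$ we have $g(U)\le-3/8$, so $M(U)^N\le e^{-11z^2/16+C\eta}$ by (2.4). On this event also $L(U)\le1+\int_0^{1/2}|L'(u)|\,du$. By (2.6), (2.9) and the Cauchy–Schwarz inequality, $E[L(U);U<1/2]\le z\varepsilon$. With (2.8) we conclude that
$$P(\hat\mu>d,\ U\notin I)\le\varepsilon\alpha.\tag{2.10}$$

*Step 3: replacing $U$ by $u_0$.* Let $f$ be a Lipschitz function on $I$, which may depend on the pilot sample. Assume $|f|\le C$ and $\|f'(u)\|_{4,u}\le Cz^2$. We claim that
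$$E\big[L(U)e^{z^2g(U)/2}f(U);\,U\in I\big]=E_{u_0}f(u_0)+O(\varepsilon).\tag{2.11}$$

Let $\Psi=Le^{z^2g/2}f$. By (2.6), $\Psi'=Le^{z^2g/2}B$ with $\|B(u)\|_{4,u}\le Cz^2$. Put $A_u=\{U\ge u\}$ for $u>u_0$ and $A_u=\{U\le u\}$ for $u<u_0$. Integrating $\Psi'$ from $u_0$ to $U$ and applying Hölder's inequality, we get
$$E\big[|\Psi(U)-\Psi(u_0)|;\,U\in I\big]\le C\int_Ie^{z^2g(u)/2}P_u(A_u)^{3/4}\,z^2\,du.\tag{2.12}$$

Substitute $y=z^2g(u)$. For $u>u_0$ the event $A_u$ implies $S^2\le1/u$. Then $b(u)-S^2\ge g(u)/2$, so $W_u\ge2y-C_1\eta$. For $u<u_0$ it implies $N>m$ and hence $S^2\ge1/u-1/n$. Then $W_u\le2y+C_1\eta$.

Thus, if $|y|\ge y_0:=\sqrt\eta+C_1\eta$, we have $\chi(W_u)\ge\chi(y)$ on $A_u$, and (2.7) gives $P_u(A_u)\le C\eta e^{C\eta}/\chi(y)$. Since $\chi(y)\ge c\,y^2e^{2y/3}$ for all $y$, the right side of (2.12) is at most
$$Cy_0e^{y_0/2}+C(\eta e^{C\eta})^{3/4}\int_{|y|\ge y_0}|y|^{-3/2}\,dy\le\varepsilon.$$
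As $g(u_0)=0$, (2.9) gives $E[\Psi(u_0);U\in I]=E_{u_0}f(u_0)+O(\varepsilon)$. This proves (2.11).

*Step 4: normal approximation.* Let $G$ be standard normal and $h_s(x)=E\ell(x+sG)$. Since $\int\ell=1$, we have $|h_s^{(j)}|\le Cs^{-j-1}$ for $0\le j\le3$, and $|\partial_sh_s|\le Cs^{-2}$. Let $h=h_s$ with $s^2=z^2-md^2\asymp z^2$.

On $\{U\in I\}$ we have $n/4\le N-m\le2n$. Put $\rho=|U-u_0|+\sqrt w$. By (2.5), the second-stage sum has, under $P_U$, mean $a=O(z^2\rho)$ and variance $s_1^2=s^2+O(z^2\rho)$, and $s_1\asymp z$. The function $\ell$ has total variation $2$, so the Berry–Esseen theorem and (2.5) give $|R-h_{s_1}(T(U)+a)|\le C\sqrt w/z$. Hence
$$|zR-zh(T(U))|\le C\min(1,z|U-u_0|)+C\sqrt\eta .$$
Apply (2.11) to $f=1$, to $f=\min(1,z|u-u_0|)$ and to $f=zh(T(u))$. The last choice is allowed by (2.6). This yields
$$E\big[L(U)e^{z^2g(U)/2}\,zR;\,U\in I\big]=zE_{u_0}h(T(u_0))+O(\varepsilon).$$

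Replace the summands of $T(u_0)$ one at a time by independent $\mathcal N(0,d^2)$ variables. By (2.5) and a third order Taylor expansion, each replacement changes the mean of $h$ by $O(d^2\sqrt w/z^2)$. Therefore
$$zE_{u_0}h(T(u_0))=zE\ell(zG)+O(\sqrt\eta)=ze^{z^2/2}\alpha/2+O(\sqrt\eta).$$
Together with (2.4) and (2.8), this gives $P(\hat\mu>d,\,U\in I)=(\alpha/2)(1+O(\varepsilon))$. Adding (2.10) proves (iii). ∎

*Proof of Theorem 2.2.* In (i), $N_0$ is the rounded geometric mean of $z^{2q/(q-2)}$ and $z^2/d^2$. The hypothesis says that the first of these is of smaller order than the second. So $N_0\to\infty$, $N_0=o(N^*)$ and, by (2.1), $\eta\le z^qN_0^{-(q-2)/2}E|X|^q\to0$. Theorem 2.1 gives the claims.

In (ii), again $N_0\to\infty$ and $N_0=o(N^*)$, and $w\le\omega(d)\to0$. Theorem 2.1 gives (2.2) and $\log(e_F/\alpha)\le C(\sqrt\eta+\eta)=o(z^2)$. If $z$ is bounded, then $\eta\to0$. ∎

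## 3 The range of attainable confidence levels

### 3.1 Necessary and sufficient conditions

A *procedure* now consists, for each $(d_k,\alpha_k)$, of an almost surely finite stopping time $N$ and an estimator $\hat\mu$ based on $Y_1,\dots,Y_N$. Both may use independent randomization. It has *$s$ stages* if it samples in at most $s$ batches, where the first batch has nonrandom size and each later size is determined by the past.

We call a procedure *valid* on a class of laws if $\limsup e_F/\alpha\le1$ for each $F$ in the class. We call it *second order efficient* if $E_FN\le N^*+O(1)$ for each such $F$. No uniformity in $F$ is required.

**Theorem 3.1.** *A procedure that is valid and second order efficient on $\mathcal P_p$ exists if and only if $\log(1/\alpha)$ is of the order shown in the table.*

| Moments | Two stages | Three stages | Arbitrary stopping rule |
|---|---|---|---|
| $p=2$ | $O(1)$ | $O(1)$ | $O(1)$ |
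| $2<p<4$ | $o(d^{2-p})$ | $O(d^{2-p})$ | $O(d^{2-p})$ |
| $p\ge4$ | $o(d^{-2})$ | $o(d^{-2})$ | $o(d^{-2})$ |

*Whenever such a procedure exists, it can be chosen so that $e_F/\alpha\to1$ for all $F\in\mathcal P_p$.*

The next theorem gives the cost of leaving this range.

**Theorem 3.2.** *Let $p\ge2$ and $q=\min(p,4)$.*

*(i) Suppose that $z^2d^{p-2}\to\infty$ if $p<4$, and that $\liminf zd>0$ if $p\ge4$. Then no procedure that is valid on $\mathcal P_p$ satisfies $E_FN\le N^*(1+o(d^{q-2}))$ for all $F\in\mathcal P_p$. For $p\ge4$ this remains true with the normal family in place of $\mathcal P_p$.*

*(ii) Let $p>2$ and $d\to0$. For every sequence $K\to\infty$ there is a two-stage procedure that is valid on $\mathcal P_p$ and satisfies $E_FN\le N^*(1+O(Kd^{q-2}))$ for all $F\in\mathcal P_p$.*

**Remark 3.1.** Assuming normality does not enlarge the range available under four moments. Part (i) also rules out first order efficiency of valid procedures in two cases. One is the normal family with $d$ fixed and $\alpha\to0$. The other is $\mathcal P_2$ with $\alpha\to0$, however slowly.

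### 3.2 Proofs

#### 3.2.1 Preliminaries

Put $n=z^2/d^2$ and $\Lambda(x)=-\log\{2(1-\Phi(\sqrt x))\}$, so that $\Lambda(z^2)=\log(1/\alpha)$. A change of variables gives
$$\frac1{2\Lambda'(x)}=\int_0^\infty e^{-s-s^2/(2x)}\,ds.$$
Hence $\Lambda$ is concave, $\Lambda'\ge1/2$, and $\Lambda'$ is bounded on $[x_0,\infty)$ for every $x_0>0$.

*From pointwise to locally uniform bounds.* Consider a nonempty open subset of a complete metric space of laws. Assume that convergence in it implies convergence in total variation and of the first two moments. For a given procedure, $e_F$ and $E_FN$ are lower semicontinuous in $F$, as one sees by truncating $N$.

Suppose that bounds $e_F\le a_k$ or $E_FN\le b_k(F)$, with $b_k$ continuous, hold for each $F$ and all large $k$. The set of laws for which they hold for all $k\ge j$ is closed, and these sets cover the space. By Baire's theorem, the bounds hold from one common index on, throughout a nonempty open set. We call this *the Baire argument*.

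*A lower bound in exponential families.* Let $F_0$ be nondegenerate and finitely supported. Let $G_\theta$ be the law proportional to $e^{\beta y}F_0(dy)$ that has mean $\theta$, and let $V(\theta)$ be its variance.

**Lemma 3.1.** *Let $J$ be a nondegenerate compact interval of such means. There are $C,\delta_0>0$, depending only on $F_0$ and $J$, with the following property. Let $0<\delta\le\delta_0$ and $t\ge1$. Let $(N,\hat\theta)$ be a procedure with $\delta^2E_\theta N\le tV(\theta)$ on $J$. Let $D\ge0$ be a function of the stopped sample and the randomization. Then*
$$\sup_{\theta\in J}E_\theta\big[e^{-D};|\hat\theta-\theta|>\delta\big]\ge t^{-1/2}\exp\Big\{-\frac t2-2\sup_{\theta\in J}E_\theta D-C(1+t\delta^2)\Big\}.$$

*Proof.* Replace $N$ by $\max(N,\lceil\delta^{-2}\rceil)$. This changes $t$ by at most a constant. Let $\bar P$ be the joint law when $\theta$ is uniform on the middle third of $J$. Let $B$ be the event that $x=\bar Y_N$ lies in the middle two thirds of $J$. Summing Hoeffding's inequality over all sample sizes from $\delta^{-2}$ on gives $\bar P(B^c)\le\delta^2\le1/2$ for small $\delta$.

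On $B$ the likelihood is proportional to $e^{-N\mathcal K(x,\theta)}$, where $\mathcal K(x,\theta)=\int_x^\theta(s-x)V(s)^{-1}ds$. The integral of $e^{-N\mathcal K(x,\theta)}$ over $J$ is at most $CN^{-1/2}$. Taylor expansion gives
$$\mathcal K(x,x+s)=\frac{s^2}{2V(x)}-\frac{V'(x)s^3}{3V(x)^2}+O(s^4).$$
Thus $x_1=x+\delta^2V'(x)/(3V(x))$ satisfies $\mathcal K(x,x_1\pm\delta)=\delta^2/(2V(x))+O(\delta^4)$.

If $\hat\theta\le x_1$, then $|\hat\theta-\theta|>\delta$ for all $\theta\in(x_1+\delta,\,x_1+\delta+1/(N\delta))$. Otherwise this holds on the mirror image of that interval about $x_1$. Both intervals lie in $J$, and $|\partial_\theta\mathcal K|\le C\delta$ on them. Let $f\ge0$ be a smooth, compactly supported function equal to $1/V$ on $J$. Comparing the two likelihood integrals gives
$$\int_JE_\theta\big[e^{-D};|\hat\theta-\theta|>\delta\big]\,d\theta\ge c\,\bar E[e^{-\Gamma};B],$$
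where
$$\Gamma=D+\tfrac12\log(N\delta^2)+\tfrac12N\delta^2f(\bar Y_N)+CN\delta^4\ge0 .$$

Expand $f$ around $\theta$. The linear term of $Nf(\bar Y_N)$ has mean zero by Wald's first identity. Wald's second identity and $N\ge\delta^{-2}$ give $E_\theta[N(\bar Y_N-\theta)^2]\le\delta^2V(\theta)E_\theta N\le Ct$. Therefore
$$\bar E\Gamma\le\sup_JE_\theta D+\tfrac12\log t+\tfrac t2+C(1+t\delta^2).$$
Jensen's inequality on $B$ gives $\bar E[e^{-\Gamma};B]\ge\frac12\exp\{-(1+2\delta^2)\bar E\Gamma\}$, and the lemma follows. ∎

*Contaminated laws.* Let $d\to0$ and $z\to\infty$, and consider a procedure that is valid on $\mathcal P_p$. Apply the Baire argument to the nondegenerate laws on $\mathbb Z$ with finite norm $\|F\|=\sum_y(1+|y|^p)F(\{y\})$. Finitely supported laws are dense in this space. So there is a ball of some radius $3r$, centered at a finitely supported $F_0$, on which $e_F\le2\alpha$ for all large $k$. Choose a nondegenerate compact interval $J_0$ on which $\|G_\theta-F_0\|\le r$, and put $\bar V=\max_{J_0}V$.

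Given integers $x\to\infty$, weights $0<\gamma\le rx^{-p}$ and numbers $0<\rho\le1$, define
$$F_\theta^\pm=(1-\gamma)G_\theta+\gamma H^\pm,\qquad\kappa=\gamma\rho x/d,$$
where $H^\pm$ puts mass $(1\pm\rho)/2$ at $x$ and the remaining mass at $-x$. For large $k$ and all $\theta\in J_0$ these laws lie in the ball. Their means are $(1-\gamma)\theta\pm\kappa d$. With $\hat\theta=\hat\mu/(1-\gamma)$ and $\delta=d(1-\kappa)/(1-\gamma)$ we obtain
$$P_{F_\theta^+}(\hat\theta<\theta-\delta)+P_{F_\theta^-}(\hat\theta>\theta+\delta)\le4\alpha.\tag{3.1}$$

In both applications below, the following holds for each $\theta\in J_0$ and all large $k$:
$$\kappa\le1/2,\qquad\gamma=o(\kappa),\qquad E_\theta N\le V(\theta)\,n\,(1+\kappa/2).\tag{3.2}$$
A second Baire argument makes the last bound uniform on a nondegenerate compact interval $J\subset J_0$. On $J$ we then have $\delta^2E_\theta N\le tV(\theta)$ with $t=z^2(1-\kappa)$, for large $k$. Moreover $t^{-1/2}e^{-t/2}\ge\alpha e^{z^2\kappa/2}$. So for any estimator $\hat\theta$ and any $D\ge0$ determined at time $N$, Lemma 3.1 gives
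$$\sup_JE_\theta\big[e^{-D};|\hat\theta-\theta|>\delta\big]\le4\alpha\quad\Longrightarrow\quad z^2\kappa\le4\sup_JE_\theta D+C(1+z^2d^2).\tag{3.3}$$

#### 3.2.2 Proofs of the theorems

We prove Theorem 3.2 first, since Theorem 3.1 uses it.

*Proof of Theorem 3.2(i).* Suppose such a procedure exists. The hypotheses imply $z\to\infty$. Passing to a subsequence, we may assume $d\to d_\infty\ge0$.

*Case 1: $d_\infty>0$.* Let $G=\mathcal N(0,s^2)$ and $F=\mathcal N(3d_\infty,1)$. The event $A=\{|\hat\mu|\le d\}$ has $P_G(A)\to1$, and $P_F(A)\le2\alpha$ for large $k$. Wald's identity and the data processing inequality give
$$E_GN\cdot\mathrm{KL}(G,F)\ge P_G(A)\log\frac1{P_F(A)}-\log2\ge(1-o(1))\frac{z^2}2 .$$
Hence $s^2\,\mathrm{KL}(G,F)\ge d_\infty^2/2$. This fails for small $s$, because $\mathrm{KL}(G,F)=\log(1/s)+O(1)$.

*Case 2: $d\to0$ and $p\ge4$.* Here $zd\ge c>0$ for large $k$. Fix $0<\epsilon<1/8$. Apply the Baire argument to the laws $\mathcal N(\theta,\sigma^2)$ with $1<\sigma<2$. It gives an open rectangle of parameters on which $e_F\le(1+\epsilon)\alpha$ and $E_FN\le N^*+\epsilon z^2$ for all large $k$. Rescale so that $\sigma=1$ is an interior value. Then $zd\ge c/2$.

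Let $J$ be a nondegenerate compact interval of means from the rectangle, and put $\tau^2=1+d^2$. Replace $N$ by $\max(N,\lceil1/d\rceil)$. Since $1/d=O(z)$, for large $k$ and all $\theta\in J$ we have
$$E_{\theta,1}N\le n(1+2\epsilon d^2),\qquad P_{\theta,\tau}(|\hat\mu-\theta|>d)\le(1+\epsilon)\alpha .$$

Let $J'$ be the concentric subinterval of length $(1-\epsilon)|J|$, and put $a=\epsilon|J|/4$. Under $\bar P$ let $\theta$ be uniform on $J'$ and let the data be $\mathcal N(\theta,1)$. The event $B=\{\operatorname{dist}(\bar Y_N,J')\le a\}$ satisfies $\bar P(B^c)\le\sum_{j\ge1/d}2e^{-ja^2/2}=o(d^2)$.

The likelihood under $(\theta,\tau)$ is the $\mathcal N(\bar Y_N,\tau^2/N)$ density at $\theta$, times a factor free of $\theta$. The logarithm of the ratio of these factors for $\tau$ and for $1$ is
$$W=-\frac{N-1}2\log(1+d^2)+\frac{d^2}{2\tau^2}\sum_{i\le N}(Y_i-\bar Y_N)^2\ \ge\ -\frac{Nd^4}4+\frac{d^2}{2\tau^2}(Q_1-Q_2),$$
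where $Q_1=\sum_{i\le N}\{(Y_i-\theta)^2-1\}$ and $Q_2=N(\bar Y_N-\theta)^2$. On $B$, that normal density gives the set $J\setminus[\hat\mu-d,\hat\mu+d]$ mass at least
$$e^{-\Lambda(Nd^2/\tau^2)}-e^{-\Lambda(Na^2/\tau^2)}\ge(1-\epsilon)\,e^{-\Lambda(Nd^2/\tau^2)} .$$
Averaging the miscoverage under $(\theta,\tau)$ over $J$ therefore yields
$$(1+\epsilon)\alpha\ge(1-\epsilon)^2\,\bar E\big[e^{W-\Lambda(Nd^2/\tau^2)};B\big].\tag{3.4}$$

By Wald's identities, $|\bar E[Q_1;B]|=|\bar E[Q_1;B^c]|\le\{2\bar EN\,\bar P(B^c)\}^{1/2}=o(z)$. Splitting according to whether $Q_2>N^{1/4}$, and writing $\zeta$ for a standard normal variable,
$$\bar EQ_2\le(\bar EN)^{1/4}+\sum_{j\ge1}E[\zeta^2;\zeta^2>j^{1/4}]=O(z).$$
Hence $\bar E[W;B]\ge-(\frac14+o(1))z^2d^2$. Concavity of $\Lambda$ and $\Lambda'\ge1/2$ give
$$\bar E\Lambda(Nd^2/\tau^2)\le\Lambda\Big(z^2\,\frac{1+2\epsilon d^2}{1+d^2}\Big)\le\log\frac1\alpha-\Big(\frac12-\epsilon-o(1)\Big)z^2d^2 .$$
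Apply Jensen's inequality on $B$ in (3.4), and use $\bar P(B^c)\log(1/\alpha)=o(z^2d^2)$. The result is
$$\log\frac{1+\epsilon}{(1-\epsilon)^2}\ge\Big(\frac14-\epsilon-o(1)\Big)z^2d^2 .$$
Since $z^2d^2\ge c^2/4$, this is false for small $\epsilon$.

*Case 3: $d\to0$ and $p<4$.* Use the contaminated laws with $\rho=1$, $x=\lceil A/d\rceil$ and $\gamma=rx^{-p}$, where $A=\max(1,4r,32\bar V)$. Then $\kappa\sim rA^{1-p}d^{p-2}$, so (3.2) holds and $z^2\kappa\to\infty$.

Since $F_\theta^\pm\ge(1-\gamma)G_\theta$, every event $\mathcal E$ determined at time $N$ has $P_{F_\theta^\pm}(\mathcal E)\ge E_\theta[(1-\gamma)^N;\mathcal E]$. By (3.1), the premise of (3.3) holds with $D=2\gamma N$. Furthermore
$$4E_\theta D\le16\gamma\bar Vn\le16\bar Vz^2\kappa/A\le z^2\kappa/2 .$$
Thus $z^2\kappa\le2C(1+z^2d^2)$. Since $d^2=o(\kappa)$, this contradicts $z^2\kappa\to\infty$. ∎

*Proof of Theorem 3.2(ii).* We may assume $Kd^{q-2}\le1$. Put $\Delta=Kz^2d^{q-2}$. Run the procedure of Section 2 with $z^2+\Delta$ in place of $z^2$ and with $N_0=\lceil n/\sqrt K\rceil$. Then $N_0\to\infty$ and $N_0=o(N^*)$. By (2.1), $w\to0$ and $\eta=O(\sqrt Kz^2d^{q-2})=o(\Delta)$. Theorem 2.1 gives the bound on $E_FN$. Together with $\Lambda'\ge1/2$ it also gives
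$$\log(e_F/\alpha)\le-\Delta/2+C(\eta+\sqrt\eta)\le o(1).\qquad∎$$

*Proof of Theorem 3.1.* Each condition in the table implies $d\to0$, because $z/d\to\infty$. Theorem 2.2 therefore proves sufficiency for two stages.

If a condition in the last column fails, the hypothesis of Theorem 3.2(i) holds along a subsequence. Along it $N^*d^{q-2}\to\infty$, so a bounded excess is impossible. Two claims remain, both for $2<p<4$.

*Two stages fail on the boundary.* Suppose a two-stage procedure with pilot size $m$ is valid and second order efficient. We already know that $z^2d^{p-2}=O(1)$, so $zd\to0$. Suppose that $z^2d^{p-2}\ge c>0$ along a subsequence. Then $z\to\infty$ along it.

Since $m\le\sigma^2n+O(1)$ for every $\sigma>0$, we have $m_1:=\max(m,z^2)=o(n)$. Use the contaminated laws with
$$\gamma=1/m_1,\qquad x=\lfloor(rm_1)^{1/p}\rfloor,\qquad\rho=(m_1/n)^{1/2}\to0 .$$
Then $\kappa=x/(z\sqrt{m_1})\to0$ and $\gamma/\kappa\le1/x\to0$. Also
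$$z^2\kappa\asymp z\,m_1^{1/p-1/2}=(z^2d^{p-2})^{1/p}\,(n/m_1)^{1/2-1/p}\to\infty.$$
In particular $n\kappa\to\infty$, so (3.2) holds.

Modify a sample from $G_\theta$ as follows before passing it to the procedure. Leave the pilot sample unchanged. Replace each later observation, independently with probability $\gamma$, by $x$ or $-x$ with equal probabilities. This defines a randomized procedure for the family $G_\theta$ with the same $N$.

Let $a$ and $b$ count the insertions of $x$ and $-x$ up to time $N$. For large $k$ the points $\pm x$ lie outside the support of $F_0$. The probability of the modified sample under $F_\theta^\pm$, divided by its actual probability, is then
$$(1-\gamma)^m(1\pm\rho)^a(1\mp\rho)^b\ge e^{-D},\qquad D=2+\rho|a-b|+\rho^2(a+b).$$
By (3.1), the premise of (3.3) holds for the modified procedure. Since $E_\theta(a-b)^2=E_\theta(a+b)\le\gamma E_\theta N=O(\rho^{-2})$ on $J$, we have $\sup_JE_\theta D=O(1)$. So (3.3) gives $z^2\kappa=O(1)$, a contradiction.

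*Three stages suffice on the boundary.* Let $z^2d^{p-2}=O(1)$. First draw $l=2\lceil d^{2-p}\rceil+1$ blocks of $2+\lfloor|\log d|\rfloor$ observations each. Their total number $m_0$ satisfies $m_0d^2\to0$. Let $\tilde\sigma^2$ be the median of the block sample variances. Then run the procedure of Section 2 on fresh data, with
$$z_1^2=z^2-(m_0d^2)^{1/2}\ \text{ in place of }z^2,\qquad N_0=2+\lfloor\tilde\sigma^2z_1^2/(8d^2)\rfloor .$$
The level belonging to $z_1$ is $\alpha(1+o(1))$, by the upper bound on $\Lambda'$. Put $N_1^*=\sigma^2z_1^2/d^2$.

Let $\beta\to0$ be the probability that one block variance differs from $\sigma^2$ by more than $\sigma^2/2$. Let $B$ be the event that $\tilde\sigma^2$ does. On $B$ more than half of the blocks deviate in this way. Bounding the median by the sum, we get
$$P(B)\le2^l\beta^{l/2},\qquad E[\tilde\sigma^2;B]\le l\sigma^2\,2^l\beta^{(l-1)/2}.$$
Both bounds are $O(e^{-Al})$ for every $A$, whereas $z^2+\log n=O(l)$. Hence $B$ contributes $o(\alpha)$ to $e_F$. Given the first stage, the expected number of further observations is at most $N_0+N_1^*+1$. So $B$ contributes $o(1)$ to their overall expectation.

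Outside $B$ we have $N_1^*/16\le N_0\le N_1^*/4$ for large $k$. By (2.1), $\eta\le z^2\omega(16d^2/\sigma^2)=o(z^2d^{p-2})\to0$. Theorem 2.1, applied conditionally, gives $e_F/\alpha\to1$ and $E_FN\le m_0+N_1^*+1+o(1)$. The last quantity is eventually below $N^*$, because $N^*-N_1^*=\sigma^2m_0(m_0d^2)^{-1/2}$. ∎

## 4 Application to projections of high-dimensional data and to general estimators

### 4.1 Procedures

The constants in Theorem 2.1 do not depend on $F$, so the law may change along the sequence $(d_k,\alpha_k)$. For each $k$ let $\mathbf X_1,\mathbf X_2,\dots$ be i.i.d. random vectors and let $\mathbf w$ be a weight vector. The dimension, the law and $\mathbf w$ may depend on $k$ in any way, but they stay fixed during sampling. Apply the procedure of Section 2 to $Y_i=\mathbf w'\mathbf X_i$.

**Theorem 4.1.** *Suppose that $\operatorname{Var}(Y_1)$ converges to a limit in $(0,\infty)$. If the variables $(Y_1-EY_1)^2$ are uniformly integrable in $k$, then Theorem 2.2(ii) holds for the projected mean $\mathbf w'E\mathbf X_1$. If $E|Y_1-EY_1|^p$ is bounded in $k$ for some $p>2$, then Theorem 2.2(i) holds as well.*

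Next let $\hat\theta_b$ estimate a real parameter $\theta$ from $b$ i.i.d. observations. Split the data into blocks of length $b=\lceil d^{-3/2}\rceil$, and let $Y_i$ be the estimate from the $i$th block. Apply the procedure of Section 2 to the $Y_i$, with half-width $d-d^{5/4}$ and $N_0=\lceil z^2d^{-1/4}\rceil$. This uses $b\hat N$ observations in two stages. It requires neither a random central limit theorem nor a separate estimator of the asymptotic variance.

**Theorem 4.2.** *Suppose that $E\hat\theta_b=\theta+O(1/b)$, that $b\operatorname{Var}(\hat\theta_b)\to\sigma_\theta^2\in(0,\infty)$, and that $b(\hat\theta_b-\theta)^2$ is uniformly integrable. Let $d\to0$, with no restriction on how fast $\alpha$ decreases. Then*
$$E\Big|\frac{b\hat N}{\sigma_\theta^2z^2/d^2}-1\Big|\to0,\qquad P(|\hat\mu-\theta|>d)\le\alpha^{1-o(1)} .$$

### 4.2 Proofs

*Proof of Theorem 4.1.* Uniform integrability gives $\omega(t)\to0$ as $t\to0$, uniformly in $k$. Bounded moments make the first bound in (2.1) uniform in $k$. The proof of Theorem 2.2 uses only these facts and $N^*\asymp z^2/d^2$. ∎

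*Proof of Theorem 4.2.* The standardized block estimates have uniformly integrable squares, and $z^2/N_0\le d^{1/4}$. Hence $w\to0$. The oracle number of blocks is $(1+o(1))\sigma_\theta^2z^2/(bd^2)\asymp z^2d^{-1/2}$, which eventually exceeds $4N_0$. Finally, $|EY_1-\theta|=O(d^{3/2})$ is eventually below $d^{5/4}$. Both claims now follow from Theorem 2.1(ii) and (iii). ∎
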